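# The posterior of the shape parameter in Dirichlet mixtures of exponential power densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exponential power kernel with shape $p$ is analytic exactly when $p$ is an even integer. We ask what a Dirichlet location mixture learns about $p$ when $p$ is given a prior. This prior has a continuous positive density on a compact interval with $2$ in its interior. The base measure and the prior on the scale have full support and satisfy standard tail conditions. Suppose the data come from a mixture with a non-even shape $p_0$ interior to the interval and a compactly supported mixing distribution. If the mixing distribution has an infinitely differentiable density, the posterior of $p$ settles at distance $n^{-1/2+o(1)}$ from the even integers. If moreover the interval ends below $4$, the posterior converges to the Gaussian shape, whatever $p_0$ is. With an inverse-gamma prior on the scale, any positive Sobolev regularity of the mixing density already makes the posterior inconsistent for $p_0$. If instead the mixing distribution has an atom, however small, the posterior is consistent for $p_0$.

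**AMS 2000 subject classifications:** Primary 62G20; secondary 62G07, 62F15.

**Keywords and phrases:** Dirichlet process, exponential power distribution, kernel selection, posterior inconsistency, rate of convergence, shape parameter.

**Contents**

1. Introduction
2. Preliminaries
3. Consequences of a lower bound on the evidence
4. Smooth true densities (4.1 Mixtures of analytic kernels; 4.2 Sobolev densities)
5. Mixing distributions with an atom
6. Final remarks

Appendix: Auxiliary results

## 1. Introduction

A Dirichlet mixture prior requires a kernel, and there is seldom a strong reason to prefer one kernel to another. The Bayesian remedy is to index a family of kernels by a parameter and give that parameter a prior. A natural family on the real line is that of the *exponential power* (EP) densities

$$
\psi_{\sigma,p}(x)=\frac1{\sigma c_p}\exp\{-|x/\sigma|^p/p\},\qquad c_p=2p^{1/p}\Gamma(1+1/p).
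$$

It contains the Laplace density ($p=1$) and the normal density ($p=2$). Priors on the *shape* $p$ have long been used to assess departures from normality in parametric models, see Box and Tiao [3].

Scricciolo [17] studied Dirichlet mixtures of EP densities with a fixed shape and found that the arithmetic of $p$ matters. For even $p$ the kernel is analytic and she obtained nearly parametric posterior rates. For other $p$ it is singular at the origin and her upper bounds are slower. She also put a prior on the shapes, but only in finite mixtures, and with conclusions about the density alone. Kruijer, Rousseau and van der Vaart [11] obtained adaptive rates with analytic EP kernels. For the Laplace kernel, Gao and van der Vaart [6] obtained the rate $n^{-3/8}$, and Rousseau and Scricciolo [16] obtained $n^{-2/5}$ with a normal mixture prior on the mixing density, both up to logarithms. Bariletto, Le, Rinaldo and Ho [1] derived rates for an unknown common scale within a given kernel family.

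Less is known about learning the form of the kernel. Butucea, Matias and Pouet [4] estimated the index of a stable noise distribution by a non-Bayesian method, assuming that the signal is sufficiently rough. Li, Lin and Dunson [12] showed that many mixture priors are inconsistent for the tail index, because they generate only one value of it. Miller and Harrison [13] proved inconsistency for the number of components. We know of no result on the posterior of a kernel shape parameter of the present kind when the mixing distribution is nonparametric.

This article asks what that posterior converges to. The shape has a continuous positive prior density on a compact interval around $2$, so the even integers have prior probability zero. The base measure and the prior on the scale have full support. Suppose the truth is an EP mixture with a non-even shape $p_0$ interior to the interval and a compactly supported mixing distribution $F_0$. There are two opposite answers.

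- If $F_0$ has a $C^\infty$ density, the posterior of $p$ lies at distance $n^{-1/2+o(1)}$ from the even integers. This order is exact. With an inverse-gamma prior on $\sigma$, a density of any positive Sobolev regularity, such as the uniform, is enough for inconsistency (Corollaries 4.1 and 4.2).
- If $F_0$ has an atom, the posterior of $p$ converges to $p_0$ (Theorem 5.1).

For example, let $p_0=3$, let $F_0$ have a $C^\infty$ density, and let the prior on $p$ be uniform on $[1,7/2]$. The posterior converges to $2$ at a nearly parametric rate, although no mixture with shape below $3$ equals the true density. Adding an arbitrarily small atom to $F_0$ moves the limit to $3$.

The mechanism is as follows. The posterior puts nearly all the mass of the mixing distribution on few atoms. Each atom leaves a singularity in the density, with strength proportional to $|\sin(\pi p/2)|\,\sigma^{-p-1}$. If the true density is smooth, these singularities must be hidden, and the cheapest way to hide them is to bring $p$ close to an even integer. If the true density has a singularity of its own, the kernel must reproduce it, and this determines $p$.

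Section 2 fixes the prior and the notation. Section 3 contains three general propositions, including the inequality behind the mechanism just described. Section 4 treats smooth densities and Section 5 treats mixing distributions with an atom. Section 6 lists what remains open. Fourier estimates and approximation lemmas are proved in the Appendix.

## 2. Preliminaries

The observations $X_1,\dots,X_n$ are i.i.d. from a positive bounded density $f_0$, with law $P_0$. The model is $f_{F,\sigma,p}=F*\psi_{\sigma,p}$ and the prior is $\pi=\mathfrak D_\alpha\times G\times H$, where $\mathfrak D_\alpha$ is the Dirichlet process with finite base measure $\alpha$. The following conditions are assumed throughout, with all constants positive.

**(P1)** $\alpha$ has a continuous density $\alpha'$ on $\mathbb R$ with $e^{-b_1|\theta|^{\delta_1}}\lesssim\alpha'(\theta)\lesssim e^{-b_2|\theta|^{\delta_2}}$.

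**(P2)** $G$ has a continuous positive density $g$ on $(0,\infty)$. For some $\gamma\ge1$, we have $e^{-d_1s^{-\gamma}}\lesssim g(s)\lesssim e^{-d_2s^{-\gamma}}$ as $s\to0$. Also $1-G(s)\lesssim s^{-\varpi}$ as $s\to\infty$.

**(P3)** $H$ has a continuous positive density on $I=[\underline p,\overline p]$ and no mass elsewhere, where $0<\underline p<2<\overline p<\infty$.

An inverse-gamma prior on $\sigma^\gamma$ satisfies (P2). We use the stick-breaking representation [18]

$$
F=\sum_jW_j\delta_{\Theta_j},\qquad W_j=V_j\prod_{l<j}(1-V_l),
$$

with independent $V_j\sim\mathrm{Beta}(1,|\alpha|)$ and $\Theta_j\sim\alpha/|\alpha|$, where $|\alpha|=\alpha(\mathbb R)$.

Put $L=\log n$. Constants, including those implied by $\lesssim$, may depend on $f_0$ and the prior, but not on $n$ or $(F,\sigma,p)$. We write $a\preceq b$ if $a\le L^Cb$ for such a constant $C$ and all large $n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Sets $B_n$ *carry the posterior* if $\pi(B_n\mid X_1,\dots,X_n)\to1$ in $P_0^n$-probability. The Hellinger distance is $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$, so that $d_H^2\le\|f-f'\|_1\le2d_H$.

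The two central quantities are

$$
\Delta(p)=\operatorname{dist}(p,\{2,4,6,\dots\}),\qquad A=\Delta(p)\,\sigma^{-p-1}.
$$

On $I$ we have $\Delta(p)\asymp|\sin(\pi p/2)|$. We write $\psi_p=\psi_{1,p}$, $\hat u(t)=\int e^{itx}u(x)\,dx$ and $Q_F(h)=\sup_xF([x,x+h])$. Fix a real, even Schwartz function $\rho$ with $\hat\rho=1$ on $[-1,1]$ and $\hat\rho=0$ outside $[-2,2]$. Set

$$
\rho_T(x)=T\rho(Tx),\qquad \omega(T)=\|f_0-\rho_T*f_0\|_1 .
$$

Finally, the *evidence* is $Z_n=\int\prod_{i\le n}(f_{F,\sigma,p}/f_0)(X_i)\,d\pi$. A sequence $\varepsilon_n$ satisfies condition (E) if

$$
\varepsilon_n\to0,\qquad n\varepsilon_n^2\ge L^2,\qquad P_0^n\big(Z_n\ge e^{-n\varepsilon_n^2}\big)\to1. \tag{E}
$$

## 3. Consequences of a lower bound on the evidence

Sets of very small prior mass receive no posterior mass. This principle underlies nonparametric model selection [7] and lower bounds on posterior rates [5]. We combine it with the stick-breaking sieve of Shen, Tokdar and Ghosal [19].

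**Proposition 3.1.** *Assume (E) and put $N=\lceil n\varepsilon_n^2\rceil$. The posterior is carried by the set $\mathcal S_n$ on which $d_H(f_{F,\sigma,p},f_0)\le L\varepsilon_n$ and $F$ gives mass at least $1-1/n$ to some set of $N$ points.*

*Proof.* By (E) and Fubini's theorem, sets of prior mass $o(e^{-n\varepsilon_n^2})$ have posterior mass tending to zero. Let $\mathcal F_n$ be defined by

$$
\sum_{j>N}W_j\le1/n,\qquad \max_{j\le N}|\Theta_j|\le n^{1/\delta_2},\qquad 1/n\le\sigma\le e^n.
$$

The variable $-\log\sum_{j>N}W_j$ is $\mathrm{Gamma}(N,|\alpha|)$. Since $N\ge L^2$, the first requirement fails with probability at most $(|\alpha|L)^N/N!\le e^{-2N}$ for large $n$. The other two fail with probability $O(e^{-cn})$. Thus $\mathcal F_n$ carries the posterior.

Round the first $N$ locations and weights to grids of mesh $n^{-2}$, and $\log\sigma$ and $p$ to grids of mesh $1/n$. By Lemma A.1, this changes the density by $O(1/n)$ in $L_1$. Hence $\mathcal F_n$ is covered by $e^{O(NL)}$ Hellinger balls of radius $O(n^{-1/2})$. By fact (F1) of the Appendix and a union bound, there is a test of $f_0$ against $\mathcal F_n\cap\{d_H>L\varepsilon_n\}$ with both errors at most $e^{-cL^2n\varepsilon_n^2}$. By (E) and Fubini's theorem again, this set has posterior mass tending to zero. ∎

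The next proposition is deterministic. Like the inversion inequalities of [14, 6, 16, 1], it deconvolves a smoothed version of $F$. Its purpose is different: it exploits the discreteness of $F$ to constrain the kernel.

**Proposition 3.2.** *There are constants $c_0,C_0>0$ such that the following holds for large $n$. Let $N\le n$ and $N\eta\le c_0$. Suppose that $f=f_{F,\sigma,p}$, with $p\in I$, satisfies $\|f-f_0\|_1\le\eta$, and that $F$ gives mass at least $1-1/n$ to $N$ points. Then*

$$
1/N\lesssim\sigma\lesssim1,\qquad Q_F(\sigma)\lesssim\sigma. \tag{3.1}
$$

*If also $\Delta(p)\ge1/n$, then for every $U\ge2L$,*

$$
A\lesssim L\sup_{U/\sigma\le T\le C_0NU}T^{p+1}\{\eta+\omega(T/2)\}. \tag{3.2}
$$

*Proof.* Take $c_0\le1/4$. A fixed bounded interval of $P_0$-probability $3/4$ has probability at least $1/2$ under $f$. Since $f\lesssim1/\sigma$, we get $\sigma\lesssim1$.

On an interval $B$ of length $\sigma$ we have $f\gtrsim F(B)/\sigma$. Therefore

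$$
F(B)\lesssim\int_Bf\le\sigma\|f_0\|_\infty+\eta.
$$

Some atom has mass at least $1/(2N)$, so $1/N\lesssim\sigma+\eta$. For $c_0$ small enough this gives $\eta\lesssim1/N\lesssim\sigma$, and (3.1) follows.

To prove (3.2), we first show that $F$ has a substantial high-frequency part. Let $T_0=U/\sigma$. By (3.1), $T_0<C_1NU$ if $C_1$ is a large constant. Let $T_1=2^JT_0$ be the first dyadic multiple of $T_0$ with $T_1\ge C_1NU$. Then $1\le J\lesssim L$ and $T_1<2C_1NU$.

Choose $K$ with $\int_{|x|>K}|\rho|\le1/4$. Let $E$ be the union of the intervals of radius $K/T_1$ around the $N$ points. For large $n$,

$$
\int_E\rho_{T_1}*F\ge\tfrac34(1-1/n)-\|\rho\|_1/n\ge\tfrac23.
$$

The rapid decay of $\rho$ and (3.1) give

$$
\|\rho_{T_0}*F\|_\infty\lesssim T_0Q_F(1/T_0)\lesssim T_0\sigma=U.
$$

The Lebesgue measure of $E$ is at most $2K/(C_1U)$. So $\int_E|\rho_{T_0}*F|\le1/3$ for large $C_1$, and

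$$
\tfrac13\le\|(\rho_{T_1}-\rho_{T_0})*F\|_1\le\sum_{T=2^jT_0,\ 0\le j<J}\|(\rho_{2T}-\rho_T)*F\|_1. \tag{3.3}
$$

We now bound each term of the sum. The transform $\hat\rho_{2T}-\hat\rho_T$ is supported in $T\le|t|\le4T$, where $\sigma|t|\ge2L$. For $s\ge2L$ we have $e^{-s}\le\Delta(p)e^{-s/2}$. Lemma A.2 then gives, for large $n$,

$$
|\hat\psi_p(s)|\asymp\Delta(p)s^{-p-1},\qquad|\hat\psi_p'(s)|\lesssim\Delta(p)s^{-p-2}.
$$

Define $u_T$ by $\hat u_T(t)=(\hat\rho_{2T}-\hat\rho_T)(t)/\hat\psi_p(\sigma t)$. Then $|\hat u_T|\lesssim T^{p+1}/A$ and $|\hat u_T'|\lesssim T^p/A$. By (F3), $\|u_T\|_1\lesssim T^{p+1}/A$.

Since $\hat\rho_{T/2}$ vanishes on $|t|\ge T$,

$$
(\rho_{2T}-\rho_T)*F=u_T*f=u_T*(f-\rho_{T/2}*f_0).
$$

The $L_1$-norm of this function is at most a multiple of $A^{-1}T^{p+1}\{\eta+\omega(T/2)\}$. Inserting this in (3.3) proves (3.2), with $C_0=2C_1$. ∎

The last proposition limits how close to the even integers the posterior can be.

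**Proposition 3.3.** *Assume (E). If $\delta_n>0$ and $\delta_nn\varepsilon_n\to0$, then $\{\Delta(p)>\delta_n\}$ carries the posterior.*

*Proof.* Let $\mathcal M_p$ be the marginal density of $(X_1,\dots,X_n)$ given $p$. Put $\lambda=3n\varepsilon_n^2$, and let $p,p-u\in I$ with $0<u\le c/(n\varepsilon_n)$ for a small constant $c$.

Set $Y=\log(\psi_p/\psi_{p-u})$, and write $\mathbb E_p$ for expectation under $\psi_p$. Lemma A.1 gives $Y\le Cu$, and differentiation in $p$ gives $|Y(x)|\lesssim u(1+|x|^{\overline p+1})$. Hence

$$
\mathbb E_pY=\mathbb E_p(e^{-Y}-1+Y)\le\tfrac12(\mathbb E_pY^2+\mathbb E_{p-u}Y^2)\lesssim u^2.
$$

Since $\lambda u\le1$ for large $n$, it follows that $\mathbb E_pe^{\lambda Y}\le1+C\lambda^2u^2$.

The map $(x,y)\mapsto x^{1+\lambda}y^{-\lambda}$ is convex. Markov's and Jensen's inequalities, with invariance under changes of location and scale, give

$$
\int\mathcal M_p\,\mathbf 1\{\mathcal M_p>e\mathcal M_{p-u}\}\le e^{-\lambda}\int\mathcal M_p^{1+\lambda}\mathcal M_{p-u}^{-\lambda}\le e^{-\lambda}(\mathbb E_pe^{\lambda Y})^n\le e^{-2n\varepsilon_n^2}, \tag{3.4}
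$$

provided $c$ is small enough.

Let $B=\{p\in I:\Delta(p)\le\delta_n\}$ and fix an integer $k$. For large $n$, the sets $B-3j\delta_n$, $j=1,\dots,k$, are disjoint subsets of $I$, and (3.4) applies with $u=3j\delta_n$. Split $\int_B\mathcal M_p\,dH(p)$ according to whether $\mathcal M_p\le e\mathcal M_{p-u}$. Using (P3) on the first part, and (3.4) and (E) on the second,

$$
\pi(p\in B\mid X_1,\dots,X_n)\le C\,\pi(p\in B-3j\delta_n\mid X_1,\dots,X_n)+o_P(1),
$$

with $C$ independent of $k$. Averaging over $j$ bounds the left side by $C/k+o_P(1)$. Since $k$ is arbitrary, the result follows. ∎

## 4. Smooth true densities

### 4.1. Mixtures of analytic kernels

We begin with true densities that are mixtures of an analytic kernel. Here the distance of $p$ from the even integers is determined up to logarithmic factors.

**Theorem 4.1.** *Let $p_0\in I$ be even and $f_0=F_0*\psi_{\sigma_0,p_0}$, where $F_0(|\theta|>t)\lesssim e^{-ct^\tau}$ for some $c,\tau>0$. For some $\kappa>0$, the posterior is carried by the set on which*

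$$
d_H(f_{F,\sigma,p},f_0)\le n^{-1/2}(\log n)^\kappa,\qquad(\log n)^{-\kappa}\le\sqrt n\,\Delta(p)\le(\log n)^\kappa.
$$

*Proof.* Choose $R=L^C$ so large that $F_0$ and $\psi_{\sigma_0,p_0}$ give negligible mass to $[-R/4,R/4]^c$. Apply Lemma A.4 to the normalized restriction of $F_0$ to $[-2R,2R]$. The resulting mixture satisfies the hypotheses of Lemma A.3 with $p_*=p_0$, $\sigma_n=\sigma_0$, $r_n=0$ and $N_n\preceq1$. So (E) holds with $\varepsilon_n=n^{-1/2}L^{C'}$.

Proposition 3.1 gives the Hellinger rate, and Proposition 3.3 gives the lower bound on $\Delta(p)$.

On $\mathcal S_n$, apply Proposition 3.2 with $N\preceq1$, $\eta=2L\varepsilon_n$ and $U=L^2$. The supremum in (3.2) runs over $L^2\lesssim T\preceq1$, where $\omega(T/2)$ is negligible by Lemma A.2. Thus either $\Delta(p)<1/n$, or $\Delta(p)\lesssim A\preceq n^{-1/2}$. ∎

**Remark 4.1.** The normal-Laplace density, a leading example in [17], is both a Laplace mixture and a normal mixture. Theorem 4.1 applies to it with $p_0=2$ and $\tau=1$. The posterior therefore rejects the Laplace representation, although that representation is exact.

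### 4.2. Sobolev densities

For $\beta>0$, we say that $f_0$ satisfies $(\mathrm S_\beta)$ if it is continuous and positive and

- (i) $\int|t|^{2\beta}|\hat f_0(t)|^2dt<\infty$;
- (ii) $f_0(x)\lesssim e^{-c|x|^\tau}$ for some $c,\tau>0$;
- (iii) for some $a\ge1$, $f_0$ is $C^\infty$ on $\{|x|>a\}$, and there $|f_0^{(k)}(x)|\le C_k|x|^{l_k}f_0(x)$ for every $k\ge1$, with constants $C_k,l_k\ge0$.

Such a density need not be an EP mixture.

**Theorem 4.2.** *Suppose that $f_0$ satisfies $(\mathrm S_\beta)$. Let $q\in I$ satisfy $\gamma(q+1)<\beta$, and let*

$$
0<b<b_*:=\frac{\{\beta-\gamma(q+1)\}(\beta-q-1)}{\beta(2\beta+\gamma)}.
$$

*Then, in $P_0^n$-probability,*

$$
\pi\big(p\le q,\ \Delta(p)>n^{-b}\mid X_1,\dots,X_n\big)\to0.
$$

*Proof.* By Lemmas A.5 and A.3, (E) holds with $\varepsilon_n=n^{-\beta/(2\beta+\gamma)}L^C$.

We next check that $\omega(T)\lesssim T^{-\beta}$ for $T\ge1$. A smooth cut-off writes $f_0=u+v$, where $v$ is a Schwartz function and $u$ is compactly supported and satisfies (i). By (F3), $\|v-\rho_T*v\|_1$ decays faster than any power of $T$. Within distance one of the support of $u$, the integral of $|u-\rho_T*u|$ is at most a multiple of $\|u-\rho_T*u\|_2\lesssim T^{-\beta}$. Elsewhere it is at most $\|u\|_1\int_{|x|>T}|\rho|$. This proves the bound.

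Now work on $\mathcal S_n$, with $\eta=2L\varepsilon_n$ and $N\preceq n^{\gamma/(2\beta+\gamma)}$. Then

$$
N^{q+1}\eta\preceq n^{-\lambda},\qquad\lambda:=\frac{\beta-\gamma(q+1)}{2\beta+\gamma}>0.
$$

In particular $N\eta\to0$, so Proposition 3.2 applies. If $p\le q$ and $\Delta(p)\ge1/n$, it gives

$$
\Delta(p)\lesssim A\preceq U^{q+1}n^{-\lambda}+U^{q+1-\beta}.
$$

For $U=n^{\lambda/\beta}$, both terms equal $n^{-b_*}$. Since $b<b_*<1$, the set in the statement does not meet $\mathcal S_n$ for large $n$. ∎

**Corollary 4.1.** *If $f_0$ satisfies $(\mathrm S_\beta)$ for every $\beta$, then for each $\delta>0$ the posterior is carried by*

$$
\{n^{-1/2-\delta}\le\Delta(p)\le n^{-1/2+\delta}\}.
$$

*If $\overline p<4$, the same holds with $|p-2|$ in place of $\Delta(p)$.*

*Proof.* Take $q=\overline p$ and $\beta$ large. As $\beta\to\infty$, both $b_*$ and the exponent of $n$ in $n\varepsilon_n=n^{(\beta+\gamma)/(2\beta+\gamma)}L^C$ tend to $1/2$. Apply Theorem 4.2 and Proposition 3.3. ∎

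**Corollary 4.2.** *Let $p_0\in I$ be non-even and $f_0=F_0*\psi_{\sigma_0,p_0}$, with $F_0$ compactly supported. Suppose that*

$$
\int|t|^{2s}|\hat F_0(t)|^2dt<\infty\quad\text{for some } s>(\gamma-1)(p_0+1).
$$

*Then some fixed neighbourhood of $p_0$ has posterior probability tending to zero in $P_0^n$-probability. If $F_0$ has a $C^\infty$ density on $\mathbb R$, the conclusions of Corollary 4.1 hold.*

*Proof.* By Lemma A.2, condition (i) holds with $\beta=p_0+1+s>\gamma(p_0+1)$. Conditions (ii) and (iii) follow from the compact support of $F_0$ and from $|\psi_{p_0}^{(k)}(y)|\lesssim|y|^{kp_0}\psi_{p_0}(y)$ for $|y|\ge1$. Apply Theorem 4.2 with $q=(p_0+\delta)\wedge\overline p$ for a small $\delta>0$. If the density is $C^\infty$, every $s$ is allowed. ∎

**Remark 4.2.** The density $f_0$ of Corollary 4.2 is not a mixture of any even kernel. If it were, Lemma A.2 would force $\hat F_0$ to decay exponentially, and $F_0$ would have an analytic density with compact support.

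Nor is $f_0$ a mixture with a shape $p<p_0$. Indeed, $-\log f_{F,\sigma,p}(x)=O(|x|^p)$ as $|x|\to\infty$, whereas $-\log f_0(x)\asymp|x|^{p_0}$. So when $2<p_0<\overline p<4$ and the mixing density is $C^\infty$, the posterior limit $2$ is at positive distance from every shape that represents $f_0$.

**Remark 4.3.** The data do contain the information that the posterior misses. For compactly supported $F_0$, $\max_i|X_i|$ is equivalent in probability to $\sigma_0(p_0\log n)^{1/p_0}$. Hence $\log\log n/\log\max_i|X_i|$ is a consistent estimator of $p_0$.

**Remark 4.4.** Suppose $H$ extends beyond $I$, as do the shape priors of Theorem 3.2 in [17], and has a continuous positive density on $I$. The posterior conditioned on $p\in I$ is the posterior for the truncated prior. Theorem 4.2 then still holds for the part of its set that lies in $I$. So does the inconsistency in Corollary 4.2, for $p_0$ interior to $I$.

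## 5. Mixing distributions with an atom

An atom of $F_0$ gives $f_0$ a singularity of order $p_0$. The next theorem shows that the posterior detects this order. Nothing is required of the rest of $F_0$ except compact support.

**Theorem 5.1.** *Let $p_0\in(\underline p,\overline p]$ be non-even and $f_0=F_0*\psi_{\sigma_0,p_0}$, with $F_0$ compactly supported. For some $\kappa>0$, the posterior is carried by*

$$
\{d_H(f_{F,\sigma,p},f_0)\le n^{-(p_0+1)/(2p_0+3)}(\log n)^\kappa\}.
$$

*If $F_0$ has an atom, then for some $M>0$ the posterior is also carried by*

$$
\left\{-M\Big(\frac{\log\log n}{\log n}\Big)^{1/2}\le p-p_0\le M\,\frac{\log\log n}{\log n}\right\}.
$$

*Proof.* Put $\beta=p_0+1$ and $m=\lceil n^{1/(2\beta+1)}\rceil$. By Lemmas A.6 and A.3, (E) holds with $\varepsilon_n=m^{-\beta}L^C$. The first assertion follows from Proposition 3.1.

Suppose that $F_0$ has an atom. Fix $(F,\sigma,p)\in\mathcal S_n$ and write $f=f_{F,\sigma,p}$. Here $N\preceq m$ and $\eta=2L\varepsilon_n\preceq m^{-\beta}$. Since $\beta>1$, we have $N\eta\to0$, so (3.1) holds. In particular, $1/m\preceq\sigma\lesssim1$.

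*A lower bound on $A$.* Let $S_*=m^{1+1/(2\beta)}$ and consider $S\in[L^2/\sigma,S_*]$. For large $n$ this range is non-empty, and $S\gtrsim L^2$ on it. Write $\|\cdot\|_{(S)}$ for the norm of $L_2[S,2S]$. By (F4) and Lemma A.2,

$$
\|\hat f_0\|_{(S)}\gtrsim S^{1/2-\beta}\ge m^{-\beta+1/(4\beta)}.
$$

Decompose

$$
f-f_0=2\sqrt{f_0}\,(\sqrt f-\sqrt{f_0})+(\sqrt f-\sqrt{f_0})^2.
$$

The first term has $L_2$-norm $O(d_H)$, and the second has $L_1$-norm $d_H^2$, where $d_H=d_H(f,f_0)$. Since $S\le m^{3/2}$,

$$
\|\hat f-\hat f_0\|_{(S)}\lesssim d_H+\sqrt S\,d_H^2\preceq m^{-\beta}.
$$

Consequently $\|\hat f\|_{(S)}\gtrsim S^{1/2-\beta}$.

In the other direction, (3.1) and $1/S\le\sigma$ give

$$
\|\hat F\|_{(S)}^2\lesssim\int e^{-t^2/S^2}|\hat F(t)|^2dt=\sqrt\pi\,S\iint e^{-S^2(\theta-\theta')^2/4}\,dF(\theta)\,dF(\theta')\lesssim SQ_F(1/S)\lesssim S\sigma.
$$

By Lemma A.2, $\|\hat f\|_{(S)}\lesssim(AS^{-p-1}+e^{-L^2})\sqrt{S\sigma}$. The term $e^{-L^2}$ is negligible. Comparing the two bounds on $\|\hat f\|_{(S)}$,

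$$
A\gtrsim\sigma^{-1/2}S^{p-p_0}\qquad\text{for all }S\in[L^2/\sigma,S_*]. \tag{5.1}
$$

The choice $S=L^2/\sigma$ yields

$$
A\succeq\sigma^{p_0-p-1/2}. \tag{5.2}
$$

It follows that $\Delta(p)\succeq\sigma^{p_0+1/2}\succeq n^{-1/2}$. Thus $\Delta(p)\ge1/n$ for large $n$.

*An upper bound on $A$.* By Lemma A.2, $\omega(T)\lesssim T^{-\beta}$. So (3.2) gives, for every $U\ge2L$,

$$
A\preceq U^{p+1}m^{p-p_0}+\sup_{U/\sigma\le T\le C_0NU}T^{p-p_0}. \tag{5.3}
$$

*The case $p\ge p_0$.* With $U=2L$, (5.3) reads $A\preceq m^{p-p_0}$. With $S=S_*$, (5.1) gives $A\gtrsim S_*^{p-p_0}$. Hence $m^{(p-p_0)/(2\beta)}\preceq1$, that is, $p-p_0\lesssim(\log L)/L$.

*The case $p<p_0$.* Put $d=p_0-p$ and $d'=d\wedge\frac12$. By (5.2) and (5.3),

$$
\sigma^{d-1/2}\preceq U^\beta m^{-d}+(\sigma/U)^d.
$$

Divide by the left side and use $1/m\preceq\sigma\lesssim1$ to get

$$
1\preceq U^\beta m^{-d'}+U^{-d'}.
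$$

The choice $U=2L\,m^{d'/(2\beta)}$ gives $1\preceq m^{-d'^2/(2\beta)}$. Therefore $d'^2\lesssim(\log L)/L$, and $d=d'$ for large $n$.

All these bounds are uniform on $\mathcal S_n$, which completes the proof. ∎

**Remark 5.1.** Take an inverse-gamma prior on $\sigma$, so that $\gamma=1$, and a Laplace truth, with $\underline p<1$. If $F_0$ is uniform on $[0,1]$, the posterior of $p$ abandons a neighbourhood of $1$, by Corollary 4.2. If $F_0$ is replaced by $(1-w)F_0+w\delta_0$, for any fixed $w\in(0,1]$, the posterior converges to $1$.

**Remark 5.2.** For $p_0=1$, the density rate in Theorem 5.1 is $n^{-2/5}$ up to logarithms, with both shape and scale unknown. This compares with $n^{-1/4}$ in [17] and $n^{-3/8}$ in [6], and the exponent agrees with that of [16]. The proof needs the exponent $(p_0+1)/(2p_0+3)$: it is what makes $N^{p_0+1}\eta$ at most polylogarithmic in (5.3).

## 6. Final remarks

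The dichotomy between even and non-even shapes in [17] is visible in the posterior itself. For sufficiently smooth data, a continuous prior on $p$ produces a posterior concentrated near a discrete set. In a Dirichlet mixture, a narrow credible interval around $p=2$ should therefore not be read as evidence of Gaussian components or Gaussian tails.

Several questions remain open. When $I$ contains more than one even integer, our results do not say which is preferred. We have not treated singular continuous mixing distributions, or mixing densities with no Sobolev regularity. The exponent $b_*$ and the logarithmic rates of Theorem 5.1 are not claimed to be sharp. Finally, the argument uses the fast decay of the Dirichlet weights, and priors with polynomially decaying weights may behave differently.

## Appendix: Auxiliary results

We use four standard facts.

**(F1)** (Le Cam–Birgé, see [9], Appendix D.) There is a universal $c>0$ with the following property. If $d_H(f_0,f_1)\ge r$, some test $\varphi$ satisfies $P_0^n\varphi\le e^{-cnr^2}$, and $P_f^n(1-\varphi)\le e^{-cnr^2}$ whenever $d_H(f,f_1)\le r/2$.

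**(F2)** ([8], Lemma A.1.) A finite positive measure on a compact interval has the same moments of orders $0,\dots,k-1$ as some positive measure on at most $k$ points of that interval.

**(F3)** (Carlson–Beurling.) $\|u\|_1^2\lesssim\|\hat u\|_2\|\hat u'\|_2$. This follows from the Cauchy–Schwarz inequality on $\{|x|\le r\}$ and on its complement, Plancherel's identity, and optimization in $r$.

**(F4)** (Wiener, see [10], Chapter VI.) For a probability measure $F$, $S^{-1}\int_S^{2S}|\hat F|^2\to\sum_\theta F(\{\theta\})^2$ as $S\to\infty$.

**Lemma A.1.** *For $p'\le p$ in $I$ and $\sigma'\le\sigma$,*

$$
\psi_{\sigma,p}\le e^{C(p-p')}\psi_{\sigma,p'},\qquad\psi_{\sigma',p}\le(\sigma/\sigma')\,\psi_{\sigma,p}.
$$

*Moreover, for any $p,p'\in I$ and $\sigma,\sigma'>0$,*

$$
\|\psi_{\sigma,p}(\cdot-\theta)-\psi_{\sigma',p'}(\cdot-\theta')\|_1\lesssim|p-p'|+|\log(\sigma/\sigma')|+|\theta-\theta'|/\sigma.
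$$

*Proof.* For $u\ge0$, the function $(u^p-1)/p=\int_1^uv^{p-1}dv$ is non-decreasing in $p$. Both $1/p$ and $\log c_p$ are Lipschitz on $I$. This gives the first inequality, and the second is immediate. If two densities satisfy $f\le e^\delta f'$, then $\|f-f'\|_1\le2\delta$. The location term follows from $\|\psi_{\sigma,p}'\|_1=2/(\sigma c_p)$. ∎

The leading term of $\hat\psi_p$ for fixed $p$ goes back to Pólya [15]. We need a version that is uniform near the even integers.

**Lemma A.2.** *Uniformly in $p\in I$ and $t\ge1$,*

$$
c\Delta(p)t^{-p-1}-Ce^{-t}\le|\hat\psi_p(t)|\le C\{\Delta(p)t^{-p-1}+e^{-t}\},
$$

$$
|\hat\psi_p'(t)|\le C\{\Delta(p)t^{-p-2}+e^{-t}\}.
$$

*If $f_0=F_0*\psi_{\sigma_0,p_0}$ with $p_0\in I$, then $\omega(T)\lesssim T^{-p_0-1}$ for large $T$. If $p_0$ is even, then $\omega(T)\lesssim e^{-\sigma_0T}$.*

*Proof.* We have $\hat\psi_p(t)=(2/c_p)\operatorname{Re}\int_0^\infty e^{itz-z^p/p}dz$. On the half-strip $\operatorname{Re}z\ge0$, $0\le\operatorname{Im}z\le1$, we have $\operatorname{Re}z^p\ge(\operatorname{Re}z)^p/2-C$, uniformly in $p\in I$. So the path may be replaced by the segment from $0$ to $i$, followed by the horizontal half-line from $i$.

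The half-line contributes $O(e^{-t})$, and so does the derivative in $t$ of its contribution. The real part of the integral over the segment is $\int_0^1e^{-ty}v_p(y)\,dy$, where

$$
v_p(y)=\exp\{-y^p\cos(\pi p/2)/p\}\,\sin\{y^p\sin(\pi p/2)/p\}.
$$

Since $|\sin(\pi p/2)|/p\le\pi/2$, the function $v_p$ has constant sign on $[0,1]$, and $|v_p(y)|\asymp\Delta(p)y^p$. The bounds follow from $\int_0^1e^{-ty}y^rdy\asymp t^{-r-1}$ for $r=p$ and $r=p+1$.

Finally, $\omega(T)\le\|\psi_{\sigma_0,p_0}-\rho_T*\psi_{\sigma_0,p_0}\|_1$. Apply (F3) to the transform $\hat\psi_{p_0}(\sigma_0t)\{1-\hat\rho(t/T)\}$. ∎

The next lemma turns an approximation at a single shape into a bound on the evidence.

**Lemma A.3.** *Let $p_*\in(\underline p,\overline p]$, $1\le R\preceq1$ and $1/n\le\sigma_n\lesssim1$. Let $f_n=\mu_n*\psi_{\sigma_n,p_*}$, where $\mu_n$ is a probability measure on $N_n\le n$ points of $[-2R,2R]$. Suppose that $f_0$ and $f_n$ give negligible mass to $[-R,R]^c$. Suppose also that*

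$$
|f_n-f_0|\le r_nf_0+n^{-4}\quad\text{on }[-R,R],
$$

*for a function $r_n$ with $0\le r_n\le1/4$ and $\int_{-R}^Rr_n^2f_0\le\zeta_n^2$. Then, for some $C$, with $P_0^n$-probability tending to one,*

$$
\log Z_n\ge-L^C(N_n+\sigma_n^{-\gamma}+n\zeta_n^2).
$$

*Proof.* Write the weights of $\mu_n$ in stick-breaking form, with proportions $v_j\in[0,1]$ and locations $\theta_j$. Let $\xi=n^{-K}$. Consider the event on which

$$
p_*-1/n\le p\le p_*,\qquad1\le\sigma/\sigma_n\le1+1/n,\qquad|V_j-v_j|\vee|\Theta_j-\theta_j|\le\xi\quad(j\le N_n).
$$

Each restriction on a $V_j$ has probability at least a multiple of $\xi^{1\vee|\alpha|}$. By (P1)–(P3), the event has prior probability at least $\exp\{-L^C(N_n+\sigma_n^{-\gamma})\}$.

On this event, the first $N_n$ weights differ from those of $\mu_n$ by at most $n^2\xi$ in $\ell_1$. The kernel $\psi_{p_*}$ is bounded and Hölder continuous. So Lemma A.1 gives, for $K$ large enough,

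$$
f_{F,\sigma,p}\ge e^{-C/n}f_{F,\sigma_n,p_*}\ge e^{-C/n}(f_n-n^{-4}).
$$

Let $D=\{x:|x|\le R,\ f_0(x)\ge n^{-2}\}$. Both $f_0$ and $f_n$ give mass $O(Rn^{-2})$ to $D^c$. Hence all observations lie in $D$ with probability tending to one.

On $D$, write $f_n-n^{-4}=(1+z)f_0$. For large $n$,

$$
|z|\le r_n+2n^{-2}\le\tfrac12,\qquad\Big|\int_Dzf_0\Big|\lesssim Rn^{-2},\qquad\int_Dz^2f_0\lesssim\zeta_n^2+n^{-4}.
$$

We have $\log(1+z)\ge z-z^2$. The sum $\sum_i\{(z-z^2)\mathbf 1_D\}(X_i)$ has mean and variance $O(n\zeta_n^2+1)$. By Chebyshev's inequality it exceeds $-L(n\zeta_n^2+1)$ with probability tending to one. Restricting the integral defining $Z_n$ to the event above completes the proof. ∎

The following discretization is the moment-matching argument of [8], applied on short intervals.

**Lemma A.4.** *Let $p_*$ be even, $R\ge1$ and $1/n\le\sigma\lesssim1$. For a probability measure $\mu$ on $[-2R,2R]$, there is a probability measure $\mu'$ on $O(RL^2/\sigma)$ points of that interval such that $\|(\mu-\mu')*\psi_{\sigma,p_*}\|_\infty$ is negligible. Moreover, $\mu'(|\theta|>t+\sigma)\le\mu(|\theta|>t)$ for all $t>0$.*

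*Proof.* The function $\psi_{p_*}$ is entire and bounded on $|\operatorname{Im}z|\le1$, so $\|\psi_{p_*}^{(k)}\|_\infty\le Ck!$ for all $k$. Split $[-2R,2R]$ into $O(R/\sigma)$ intervals of length at most $\sigma$. On each, apply (F2) with $k=\lceil L^2\rceil$. Taylor expansion about the midpoints bounds the total error by $2C\sigma^{-1}2^{-k}$. No mass is moved by more than $\sigma$. ∎

The next construction corrects the bias of the normal kernel, in the spirit of [11] and [19].

**Lemma A.5.** *Under $(\mathrm S_\beta)$, the hypotheses of Lemma A.3 can be met with $p_*=2$, $\sigma_n=n^{-1/(2\beta+\gamma)}$, $N_n\preceq1/\sigma_n$ and $\zeta_n\lesssim\sigma_n^\beta$.*

*Proof.* Write $\sigma=\sigma_n$, put $R=L^{2/\tau}\vee L^2$, and fix an integer $k>\beta$. Choose a signed measure $\chi$ on $k$ points of $[-1,1]$ such that $\Lambda=\chi*\psi_2$ has integral one and vanishing moments of orders $1,\dots,k-1$. This amounts to solving a Vandermonde system. Let $\chi^\sigma$ and $\Lambda^\sigma=\chi^\sigma*\psi_{\sigma,2}$ be the mass-preserving dilations by $\sigma$.

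Continuity and positivity of $f_0$, together with (iii) for the first derivative, give

$$
f_0(x+y)/f_0(x)\to1\quad\text{uniformly in }|x|\le2R,\ |y|\le\sqrt\sigma. \tag{A.1}
$$

Hence $f_0*\chi^\sigma=\{1+o(1)\}f_0>0$ on $[-2R,2R]$. Let $\mu$ be the normalized restriction of $f_0*\chi^\sigma$ to this interval. By (ii), both $\mu(|\theta|>R/2)$ and the total variation of $\mu-f_0*\chi^\sigma$ are negligible.

Take $\mu'$ from Lemma A.4 and put $f_n=\mu'*\psi_{\sigma,2}$. Then $f_n$ has negligible mass outside $[-R,R]$, and $\|f_n-f_0*\Lambda^\sigma\|_\infty$ is negligible.

It remains to bound $e_n=f_0*\Lambda^\sigma-f_0$. Uniform continuity of $f_0$ gives $\|e_n\|_\infty\to0$. Since $|\hat\Lambda(t)-1|\lesssim1\wedge|t|^k\le|t|^\beta$, condition (i) gives $\|e_n\|_2\lesssim\sigma^\beta$. On $|x|\le a+1$, where $f_0$ is bounded below, take $r_n=|e_n|/f_0$.

For $a+1<|x|\le R$, expand $f_0(x-y)$ to order $k$ on $|y|\le\sqrt\sigma$. The moments of $|\Lambda^\sigma|$ over $|y|>\sqrt\sigma$ are negligible. The vanishing moments of $\Lambda$, condition (iii) and (A.1) then bound $|e_n(x)|$ by $C\sigma^kR^{l_k}f_0(x)$ plus a negligible term. On this range take $r_n=C\sigma^kR^{l_k}=o(\sigma^\beta)$. ∎

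For a non-even kernel we match moments on intervals that are both short and of small mass. Adaptive partitions of this type go back to Birman and Solomjak [2].

**Lemma A.6.** *Let $f_0=F_0*\psi_{\sigma_0,p_0}$, with $p_0\in(\underline p,\overline p]$ non-even and $F_0$ supported in $[-a,a]$. Put $\beta=p_0+1$ and $m=\lceil n^{1/(2\beta+1)}\rceil$. The hypotheses of Lemma A.3 can be met with $p_*=p_0$, $\sigma_n=\sigma_0$, $N_n\lesssim m$ and $\zeta_n\lesssim m^{-\beta}$.*

*Proof.* Write $\psi=\psi_{\sigma_0,p_0}$, and put $R=L^{2/p_0}$ and $k=\lceil p_0\rceil+2$. Cut $[-a,a]$ at $m+1$ equally spaced points, including the endpoints, and at the $(i/m)$-quantiles of $F_0$. The open intervals $B_j$ between consecutive cut points number at most $2m$. They have lengths $\ell_j\le2a/m$ and masses $F_0(B_j)\le1/m$.

Keep the atoms of $F_0$ at the cut points. On each $B_j$, use (F2) to replace $F_0$ by at most $k$ atoms in $\overline B_j$ with the same moments up to order $k-1$. This defines $\mu_n$. Let $\nu_j$ be the signed difference arising from $B_j$, so that $f_n-f_0=\sum_j\nu_j*\psi$. The total variation of $\nu_j$ is at most $2F_0(B_j)$.

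We have $|\psi(y)-\psi(0)|\lesssim|y|^{p_0}$, and $|\psi^{(k)}(y)|\lesssim|y|^{p_0-k}$ for $y\ne0$. Let $h_j=\operatorname{dist}(x,B_j)$. Use the first bound when $h_j<\ell_j$, and Taylor's formula with the second when $h_j\ge\ell_j$. In both cases,

$$
|\nu_j*\psi(x)|\lesssim m^{-1}\ell_j^{p_0}(1+h_j/\ell_j)^{-2}.
$$

Group the intervals into the classes $2^{-i-1}<\ell_jm/(2a)\le2^{-i}$, for $i\ge0$. The intervals in a class are disjoint and of comparable length, so the sum of $(1+h_j/\ell_j)^{-2}$ over a class is bounded. Therefore

$$
\|f_n-f_0\|_\infty\lesssim m^{-1}\sum_{i\ge0}(2^{-i}/m)^{p_0}\lesssim m^{-\beta}.
$$

On $|x|\le a+1$, where $f_0$ is bounded below, this is also a bound on the relative error.

Now let $a+1<|x|\le R$. For $1\le|y|\le2R$ we have $|\psi^{(k)}(y)|\lesssim R^{kp_0}\psi(y)$ and $|(\log\psi)'(y)|\lesssim R^{p_0}$. Since $R^{p_0}/m\to0$, the values of $\psi(x-\theta)$ for $\theta\in\overline B_j$ are comparable. Taylor's formula gives

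$$
|\nu_j*\psi(x)|\lesssim m^{-k}R^{kp_0}\int_{B_j}\psi(x-\theta)\,dF_0(\theta).
$$

Summing over $j$ and using $k\ge\beta+1$, we get $|f_n-f_0|\lesssim m^{-\beta}f_0$ on this range too. So $r_n=Cm^{-\beta}$ is admissible. Both mixing distributions lie in $[-a,a]$, so the masses of $f_0$ and $f_n$ outside $[-R,R]$ are negligible. ∎
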